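# A Direct Proof of the Oracle Property for LASSOplus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct proof of the Oracle Property for the LASSOplus estimator of Ratkovic and Tingley. The argument integrates out the adaptive weights and works with the monotonicity of the resulting prior, so neither the weights nor the tuning parameter need to be estimated. When the number of covariates $K$ grows and $K^2/N\to0$, we obtain the whole theorem, including the oracle covariance, for correlated designs and errors with four moments. When $K$ is fixed, we prove consistent selection and the root-$N$ rate. The remaining claim for fixed $K$, that the covariance is the oracle's, is false in general. We give a counterexample and prove the claim when relevant and irrelevant covariates are asymptotically uncorrelated.

**Key Words:** LASSOplus, Oracle Property, Bayesian LASSO, variable selection

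## 1 Introduction

A researcher who searches many candidate effects would like to do as well as one who was told which effects matter. Fan and Li (2001) named this the Oracle Property, and Zou (2006) established it for the adaptive LASSO. Ratkovic and Tingley (2017, hereafter RT) propose a Bayesian counterpart, LASSOplus, which thresholds the draws from a hierarchical posterior. Their main theorem, Proposition 3 in the October 2016 draft whose numbering we follow, asserts the Oracle Property when $K^2/N\to0$.

In this paper, we prove that theorem from two features of the prior. Once the weights are integrated out, the density of a coefficient decreases, but never faster than an inverse square. Once the decay parameter is integrated out as well, halving the scale of all the null coefficients costs only a constant factor, however many there are. Beyond textbook probability, the only outside result we use is the matrix Chernoff bound, and it is needed only for non-Gaussian errors.

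One clause of the theorem cannot be proved: for fixed $K$ and a correlated design, the limiting covariance can exceed the oracle's. We do not treat RT's Oracle Inequality, which concerns a different (EM) estimator.

The paper is organized as follows. Section 2 defines the estimator and lists the assumptions. Section 3 states the results and compares the argument with earlier work. Section 4 concludes, and the appendices contain the proofs.

## 2 The Estimator and the Setting

### 2.1 The LASSOplus Model

Let $n=N-1$. The columns $X_k$ of the $N\times K$ design are centered and satisfy $\|X_k\|^2=n$.

**The hierarchy.** RT combine the likelihood $Y\sim\mathcal N(X\beta,\sigma^2I)$ and the prior $d\sigma/\sigma$ with

$$
\beta_k\mid\lambda,w_k,\sigma\sim DE(\lambda w_k/\sigma),\qquad p(w_k\mid\gamma)=\frac{e^{-w_k^\gamma}}{\Gamma(1+1/\gamma)},
$$

$$
\lambda^2\sim\text{Gamma}\big(K(\sqrt N-1),\rho\big),\qquad \gamma\sim\exp(1).
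$$

Here $DE(a)$ has density $\frac a2e^{-a|x|}$, and $\rho>0$ is a fixed rate. As in Park and Casella (2008), $\beta_k$ is written as a mixture of $\mathcal N(0,\tau_k^2\sigma^2)$ laws. Given the other parameters, $1/\tau_k^2$ is then inverse Gaussian with mean $\lambda w_k\sigma/|\beta_k|$.

**The threshold.** Let $d=N^{1-2\alpha}+K-1$, and let $\chi^2_d$ be an independent chi-squared variable. RT's Equations 41–44 amount to

$$
\sigma_{sp}^2=\frac{\|Y-X\beta\|^2+\sum_k\beta_k^2/\tau_k^2}{\chi^2_d},\qquad U_k=X_k^\top(Y-X\beta)+n\beta_k,
$$

$$
\beta_k^{plus}=\beta_k\,\mathbf 1\big(|U_k|\ge\lambda w_k\sigma_{sp}\big).
$$

We write $\Pi$ for the posterior. The point estimate $\widehat\beta_k^{plus}$ is the posterior median of $\beta_k^{plus}$, the summary by which RT select effects.

### 2.2 Assumptions

**Assumption 1 (Data).** *$Y=X\beta^o+\epsilon$, where the errors are i.i.d. with mean zero, variance $\sigma_o^2>0$, and a finite fourth moment. The support $S$ of $\beta^o$ and the vector $\beta^o_S$ do not change with $N$.*

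**Assumption 2 (Design).** *$X$ is nonrandom. The eigenvalues of $\Sigma=X^\top X/n$ lie in $[\kappa,1/\kappa]$ for a fixed $\kappa>0$, and the block $\Sigma_{SS}$ converges. The moments $N^{-1}\sum_iX_{ik}^4$ are bounded for $k\in S$ and on average over all $k$.*

These spell out the setting of RT's theorem. RT assume fourth moments, and their limit law on $\mathbb R^{|S|}$ presupposes a fixed support. They invert the limiting Gram matrix without stating an eigenvalue condition, so we use the customary one (cf. Fan and Peng, 2004). We take $K\ge2$, which ensures $d\ge1$. (For $K=1$ the proof is unchanged if $\alpha\le1/2$, while for larger $\alpha$ the threshold degenerates because $d\to0$.)

Throughout, $K^2/N\to0$, and $K$ is either fixed or tends to infinity. Bounds are for large $N$. The positive constants $c,C$ may change from line to line but not with $N$, and $\asymp$ means equality up to such constants. The procedure is equivariant under rescaling of $Y$, so the lemmas and proofs take $\sigma_o=1$.

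## 3 Statistical Properties of LASSOplus

This section has three parts. We first state three lemmas, then give the Oracle Property and the counterexample, and finally relate the proof to existing arguments.

### 3.1 Preliminary Results

**The prior.** Write

$$
s=|S|,\qquad m=K-s,\qquad D=K^{1/2}N^{1/4},\qquad t=1/\gamma,\qquad g(t)=\Gamma(1+t)>1/2.
$$

The growth condition gives $K+\log N=o(D)$ and $D=o(\sqrt N)$.

Let $\pi$ be the prior of $h=(\lambda,t)$, and let $f_h$ be the prior density of $\beta_k/\sigma$ given $h$. Rescale the null coefficients as $u=\sqrt n\,\beta_{S^c}$, and put

$$
\omega(h)=\mathbf 1\big(\tfrac12\le\rho\lambda^2/D^2\le2\big)\prod_{k\in S}f_h(\beta_k^o).
$$

Let $\nu$ be the measure under which $h$ has mass $\omega(h)\pi(dh)$ and, given $h$, the $u_k/\sqrt n$ are independent draws from $f_h$. This measure is nonrandom and is invariant under permutations and sign changes of the $u_k$. Define

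$$
F(x)=\int e^{-x\|u\|^2}\,d\nu .
$$

**Lemma 1 (The Prior).**

*(a) $f_h$ is even. On $b>0$, $f_h(b)$ decreases and $b^2f_h(b)$ increases. Moreover, $b^2f_h(b)\le1/(2\lambda g(t))$, and $b^2f_h(b)\ge c/(\lambda g(t))$ when $\lambda b\ge1$.*

*(b) Let $y$ be a positive multiple of a draw from $f_h$. If $K\ge3$ and $0\le\theta\le c/\log K$, then*

$$
\mathbb E\,e^{\theta|y|-y^2}\le e^{1/K}\,\mathbb E\,e^{-y^2/2}.
$$

*(c) $F(x)\le Cx^{-C}F(1)$ for $0<x\le1$, and $F(1)\ge N^{-C}$.*

**Proof:** *See Appendix A.*

**The posterior.** Let $\widehat\beta^{or}_S$ be least squares on $X_S$ alone, and let $P$ be the projection onto the columns of $X_S$. Put

$$
B=\Sigma_{SS}^{-1}\Sigma_{SS^c},\qquad W=(I-P)X_{S^c}/\sqrt n,\qquad G=W^\top W,\qquad z=W^\top\epsilon .
$$

The operator norm of $B$ is bounded. As a Schur complement of $\Sigma$, the matrix $G$ has eigenvalues in $[\kappa,1/\kappa]$ and diagonal entries at most one. Define $\xi$ by

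$$
\sqrt n\,(\beta_S-\widehat\beta_S^{or})=\xi-Bu. \tag{1}
$$

Then

$$
Y-X\beta=(I-P)\epsilon-Wu-X_S\xi/\sqrt n. \tag{2}
$$

Let $R$ be the residual sum of squares from least squares on all of $X$, and let $L(u)=\exp(z^\top u-u^\top Gu/2)$. We define a *working posterior* $\Pi^*$ under which $\xi$, $\sigma$, and $(u,h)$ are independent, with

$$
\xi\sim\mathcal N(0,\Sigma_{SS}^{-1}),\qquad R/\sigma^2\sim\chi^2_N,\qquad (u,h)\sim\frac{L\,d\nu}{\int L\,d\nu}.
$$

The remaining variables have the same conditional law given $(\beta,\sigma,h)$ as under $\Pi$.

**Lemma 2 (The Working Posterior).** *The total variation distance between $\Pi$ and $\Pi^*$ tends to zero in probability.*

**Proof:** *See Appendix B.*

For quantities involving the parameters, $O_p$ and $o_p$ refer to the joint law of the data and one draw from $\Pi^*$. By Lemma 2, the same statements hold for a draw from $\Pi$. Let $\ell=\log K$ if $K\to\infty$, and let $\ell=1$ if $K$ is fixed.

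**Lemma 3 (The Null Coefficients).** *$\|z\|_\infty+\|u\|=O_p(\ell^C)$. If $K\to\infty$, then also $a^\top u=O_p(\ell^C/\sqrt K)$ for every sequence of nonrandom vectors $a$ of bounded Euclidean norm.*

**Proof:** *See Appendix C.*

### 3.2 The Oracle Property

Let $\Sigma_S^*=\sigma_o^2\lim\Sigma_{SS}^{-1}$, the asymptotic covariance of $\widehat\beta^{or}_S$.

**Proposition 1 (Oracle Property of LASSOplus).** *Suppose Assumptions 1 and 2 hold, $K\to\infty$, $K^2/N\to0$, and $1/4\le\alpha<1$. Then:*

1. *Selection is consistent:*
$$
\max_k\big|\Pi(\beta_k^{plus}\ne0)-\mathbf 1(k\in S)\big|\xrightarrow{p}0\qquad\text{and}\qquad\Pr\big(\{k:\widehat\beta_k^{plus}\ne0\}=S\big)\to1.
$$
2. *Estimation matches the oracle: $\sqrt N(\widehat\beta_S^{plus}-\widehat\beta_S^{or})\xrightarrow{p}0$, and*
$$
\sqrt N(\widehat\beta_S^{plus}-\beta_S^o)\xrightarrow{d}\mathcal N(0,\Sigma_S^*).
$$

*If instead $K$ is fixed and $1/4<\alpha<1$, then Part 1 holds and $\widehat\beta^{plus}_S-\beta^o_S=O_p(N^{-1/2})$. In that case Part 2 holds provided $\Sigma_{SS^c}\to0$.*

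**Proof:** *See Appendix D.*

RT state the fixed-$K$ result without this last condition. The next result shows that it cannot simply be dropped.

**Proposition 2 (A Counterexample for Fixed $K$).** *Under Assumptions 1 and 2, let $K=3$, $S=\{1,2\}$, and $1/4<\alpha<1$. Suppose $\Sigma_{12}=\Sigma_{23}=0$ and $\Sigma_{13}=r$, with $0<|r|<1$. Then*

$$
\sqrt N(\widehat\beta_1^{plus}-\beta_1^o)\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma_o^2}{1-r^2}\Big),
$$

*whereas the oracle variance is $\sigma_o^2$.*

**Proof:** *See Appendix E.*

By Part 1 of Proposition 1, refitting least squares on the selected covariates restores the oracle limit.

### 3.3 Comparison to Existing Arguments

The only earlier argument for this theorem that we know of is in RT's Appendices B and C. It differentiates the posterior weights, orders them, splits them into large and small groups, and solves a quadratic inequality for the estimated $\lambda$. The probability that the split fails is not shown to vanish. None of these steps is needed here. The order of $\lambda$ comes from a tail bound on its Gamma prior, and the threshold is handled by two short bounds on the conditional law of one weight.

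RT then argue that $\beta$ behaves like least squares on all $K$ covariates and apply Slutsky's theorem. That route leads to the covariance $\sigma_o^2(\Sigma^{-1})_{SS}$, which equals $\sigma_o^2\Sigma_{SS}^{-1}$ only if $\Sigma_{SS^c}=0$. Equation (1) shows what is needed for the oracle covariance: the term $Bu$ must vanish. Lemma 3 proves that it does when $K$ grows.

The closest other results do not cover this hierarchy. Tang et al. (2016) prove the Oracle Property for thresholded polynomial-tailed priors under orthogonal designs. Song and Liang (2017) obtain an oracle normal approximation for correlated designs, with Gaussian errors and a prior tuned in advance to concentrate near zero. Our use of flat tails at the true signals parallels theirs. Wakayama (2026) lets the data choose the amount of shrinkage, for orthogonal designs and Gaussian errors.

Several of our devices are familiar. Bounding a posterior's numerator in expectation and its denominator by prior mass goes back to Schwartz (1965). Castillo, Schmidt-Hieber and van der Vaart (2015) bound the denominator using symmetry and Jensen's inequality. The scalar inequality in Appendix C is from Delyon (2009).

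## 4 Conclusion

When $K$ grows and $K^2/N\to0$, LASSOplus has the Oracle Property. The threshold delivers selection, while the prior on the decay parameter delivers efficiency. That prior lets the posterior shrink the null coefficients until they no longer disturb the relevant ones. When $K$ is fixed there may be too few null coefficients to force this shrinkage, and the estimator can inherit the variance of least squares on the full design.

## A The Prior

**Part (a).** For $b>0$, the substitution $x=\lambda wb$ gives

$$
f_h(b)=\int_0^\infty\frac{\lambda w}{2}e^{-\lambda wb}\,\frac{e^{-w^\gamma}}{g(t)}\,dw=\frac1{2\lambda g(t)b^2}\int_0^\infty xe^{-x}e^{-(x/(\lambda b))^\gamma}dx .
$$

The first integral decreases in $b$. The second increases in $b$ and is at most one. When $\lambda b\ge1$, it is at least $e^{-1}\int_0^1xe^{-x}dx$.

**Part (b).** Let $p$ be the density of $y$, so that $y^2p(y)$ increases on $y>0$. Take $c\le1/2$, and put $\Delta(y)=e^{\theta y-y^2}-e^{1/K-y^2/2}$. For $y>0$, the function $\Delta$ can be positive only on $(1/K,1)$. There, $\Delta(y)\le2\theta y$ and $p(y)\le p(1)/y^2$. On $[2,3]$, we have $\Delta\le-e^{-5}$ and $p\ge p(1)/9$. Hence

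$$
\int_0^\infty\Delta(y)p(y)\,dy\le p(1)\big(2\theta\log K-e^{-5}/9\big)\le0
$$

for small enough $c$.

**Part (c).** Given $t$, the variable $w/g(t)$ has density $\exp\{-(g(t)y)^{1/t}\}$ on $y>0$. For $t<t'$, the two densities cross exactly once, and the one for $t$ is larger near zero. Thus $w/g(t)$ is stochastically increasing in $t$.

Partition the range of $t$ into $I_0=(0,2)$ and $I_j=[t_j,t_{j+1})$ for $j\ge1$, where $t_j\ge2$ solves $g(t_j)=2^j$. Fix $\lambda$ with $\frac12\le\rho\lambda^2/D^2\le2$, and compare $t\in I_j$ with $t'\in I_{j+2}$.

1. Since $g(t')\ge2g(t)$, we can couple the weights so that $w_k'\ge2w_k$. We can therefore couple the coefficients so that $\|u'\|\le\|u\|/2$.
2. By Part (a), $\omega(h)\asymp(\lambda g(t))^{-s}$. So $\omega(\lambda,t)\le C\omega(\lambda,t')$.
3. The prior density of $t$ is $t^{-2}e^{-1/t}$. For $t\ge2$, we have $(\log g)'(t)\asymp\log t$ and $g(t+1)\ge2g(t)$, so $t_{j+1}\le t_j+1$. Hence $\pi(I_j)\asymp1/(t_j^2\log t_j)$ for $j\ge1$, and $\pi(I_j)\le C\pi(I_{j+2})$ for all $j\ge0$.

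The contribution of $I_j$ to $F(x/4)$ is therefore at most $C$ times the contribution of $I_{j+2}$ to $F(x)$. Summing over $j$ and integrating over $\lambda$ gives $F(x/4)\le CF(x)$. Iterating proves the first claim.

For the second, Part (a) shows that a draw from $f_h$ exceeds one in magnitude with probability at most $2/\lambda=o(1/K)$. So, given $h$, we have $\|u\|^2\le nK\le N^2$ with probability at least $1/2$. Restricting to $t\in I_0$ gives $F(N^{-2})\ge cN^{-s}$, and the first claim yields $F(1)\ge N^{-C}$. ∎

## B The Working Posterior

We first bound the normalizing constant. Averaged over the signs of the coordinates of $u$, the function $\log L(u)$ equals $-\sum_kG_{kk}u_k^2/2\ge-\|u\|^2$. By Jensen's inequality and the symmetry of $\nu$,

$$
\int L\,d\nu\ge F(1)\qquad\text{for every data set.} \tag{3}
$$

Let $Q(\beta)=\|Y-X\beta\|^2-R$, the squared distance from $X\beta$ to the least squares fit. By (2),

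$$
Q(\beta)=\xi^\top\Sigma_{SS}\xi-2\log L(u)+Q_0,\qquad Q_0=\|(I-P)\epsilon\|^2-R. \tag{4}
$$

Both $Q_0$ and $Q(\beta^o)$ are squared norms of projections of $\epsilon$ of rank at most $K$, so both are $O_p(K)$. It follows that $R=\|\epsilon\|^2-Q(\beta^o)=N+O_p(\sqrt N)$.

Let $q$ be the law of $\sigma$ when $R/\sigma^2\sim\chi_N^2$. Then $\Pi$ and $\Pi^*$, as laws of $(\beta,\sigma,h)$, are the normalized versions of

$$
d\mu=e^{-Q/(2\sigma^2)}\prod_k\sigma^{-1}f_h(\beta_k/\sigma)\,d\beta\,dq\,d\pi,\qquad d\mu^*=e^{-Q/2}\,\omega(h)\prod_{k\notin S}f_h(\beta_k)\,d\beta\,dq\,d\pi .
$$

By (3), (4), and Lemma 1(c), the total mass $Z$ of $\mu^*$ satisfies

$$
Z\ge N^{-C}e^{-Q_0/2}=e^{-o_p(D)}.
$$

It suffices to show that $\int|d\mu-d\mu^*|=o_p(Z)$. We split the integral along

$$
\Omega=\big\{Q\le D,\ \ \tfrac12\le\sigma\le2,\ \ \tfrac12\le\rho\lambda^2/D^2\le2\big\}.
$$

**Outside $\Omega$.** The measure $\mu$ has density $e^{-Q/(2\sigma^2)}\le1$ with respect to a probability measure. Gamma tail bounds therefore give, with probability tending to one,

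$$
\mu(\Omega^c)\le e^{-D/8}+2e^{-cN}+2e^{-cD^2}.
$$

For $\mu^*$, the measure $\nu$ has bounded mass, and $\int e^{-Q/4}d\beta_S\le C$ by (4). So $\mu^*(\Omega^c)\le Ce^{-D/4}+Ce^{-cN}$. Both bounds are $o_p(Z)$.

**Inside $\Omega$.** The two monotonicity statements in Lemma 1(a) imply, for every $h$,

$$
|\log f_h(b)-\log f_h(b')|\le2\,\big|\log|b/b'|\big| .
$$

On $\Omega$ we also have $\|\beta-\beta^o\|^2\le C(D+Q(\beta^o))/N=o_p(1)$. Hence, uniformly on $\Omega$,

$$
\Big|\log\frac{d\mu}{d\mu^*}\Big|\le C(D+K)\,|\sigma^{-2}-1|+o_p(1).
$$

Under $\Pi^*$, we have $\sigma^{-2}-1=(\chi^2_N-R)/R$, and $\mathbb E\exp(|\chi_N^2-N|/\sqrt N)$ is bounded. Since $D+K=o(\sqrt N)$ and $R=N+O_p(\sqrt N)$, it follows that

$$
\int_\Omega\Big|\frac{d\mu}{d\mu^*}-1\Big|\,d\Pi^*=o_p(1).\qquad∎
$$

## C The Null Coefficients

Write $\mathbb E^*$ for expectation under $\Pi^*$ and $\mathbb E$ for expectation over the data.

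**Fixed $K$.** We have $L(u)\le\exp(\|z\|^2/\kappa-\kappa\|u\|^2/4)$ and $\mathbb E\|z\|^2\le K$. By (3) and Lemma 1(c),

$$
\mathbb E^*\|u\|^2\le Ce^{\|z\|^2/\kappa}F(\kappa/8)/F(1)=O_p(1).
$$

**Growing $K$.** Put $\eta=\ell^{-5}$. We use an event $E_0$, with probability tending to one, such that

$$
\mathbb E\big[\mathbf 1_{E_0}e^{z^\top u}\big]\le\exp\big\{\eta\|u\|_1+(1+\eta)\,u^\top Gu/2\big\}\qquad\text{for all }u. \tag{5}
$$

For Gaussian errors, $E_0$ can be the whole sample space. The general case is treated at the end of this appendix.

Take $u$ in (5) to be $\pm2$ times a coordinate vector. Markov's inequality gives $\Pr(E_0,\,|z_k|>\ell)\le CK^{-2}$, so the event $E=E_0\cap\{\|z\|_\infty\le\ell\}$ also has probability tending to one.

On $E$ we have $z^\top u\le\eta\ell\|u\|_1+(1-\eta)z^\top u$. Apply (5) at $(1-\eta)u$, and note that $(1+\eta)(1-\eta)^2\le1-\eta$. With $\delta=\eta\kappa/4$, this gives

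$$
\mathbb E[\mathbf 1_EL(u)]\le H(u):=\exp\big(2\eta\ell\|u\|_1-2\delta\|u\|^2\big).
$$

The measure $H\,d\nu$ is invariant under permutations and sign changes, so its second moment matrix is a multiple of the identity. By (3) and Fubini's theorem,

$$
\mathbb E\big[\mathbf 1_E\,\mathbb E^*(a^\top u)^2\big]\le\frac1{F(1)}\int(a^\top u)^2H\,d\nu=\frac{\|a\|^2}{mF(1)}\int\|u\|^2H\,d\nu .
$$

Now use $\|u\|^2\le\delta^{-1}e^{\delta\|u\|^2}$. Given $h$, the integral then factors over coordinates. Lemma 1(b) applies to each factor, with $y=\sqrt\delta\,u_k$ and $\theta=2\eta\ell/\sqrt\delta=O(\ell^{-3/2})$. Together with Lemma 1(c), this yields

$$
\mathbb E\big[\mathbf 1_E\,\mathbb E^*(a^\top u)^2\big]\le\frac{\|a\|^2}{m}\cdot\frac{e\,F(\delta/2)}{\delta\,F(1)}\le\frac{\|a\|^2\ell^C}{K}.
$$

Markov's inequality gives the claim about $a^\top u$. Summing over the coordinate vectors $a$ gives the claim about $\|u\|$.

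**Inequality (5) under four moments.** We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. Let $M_i$ be independent $m\times m$ matrices with $0\preceq M_i\preceq bI$ and $\sum_i\mathbb EM_i\preceq I$. Then, for $0<\eta\le1$,

$$
\Pr\Big(\sum_iM_i\not\preceq(1+\eta)I\Big)\le m\,e^{-\eta^2/(3b)}.
$$

(To obtain this from Tropp's statement, add nonrandom summands until the mean equals $I$.)

Let $W_i^\top$ be row $i$ of $W$, and let $v_i=\|W_i\|_4$. Since $\sqrt n\,W=X_{S^c}-X_SB$, Assumption 2 gives $\sum_iv_i^4\le CK/N\le C/K$. Let $\epsilon_i'$ be $\epsilon_i\mathbf 1(v_i|\epsilon_i|\le K^{-3/10})$ minus its mean, so that its variance is at most one. Define

$$
z'=\sum_i\epsilon_i'W_i,\qquad V=\sum_i\epsilon_i'^{\,2}W_iW_i^\top,\qquad E_0=\big\{\|z-z'\|_\infty\le\eta,\ \ V\preceq(1+\eta)G\big\}.
$$

The first condition in $E_0$ holds with probability tending to one, because

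$$
\mathbb E\|z-z'\|_\infty\le2K^{9/10}\sum_iv_i^4\,\mathbb E\epsilon_i^4\le CK^{-1/10}=o(\eta).
$$

For the second, note that $\epsilon_i'^{\,2}\|W_i\|^2\le\sqrt K\,v_i^2\epsilon_i'^{\,2}\le4K^{-1/10}$. Apply the Chernoff bound to $M_i=\epsilon_i'^{\,2}G^{-1/2}W_iW_i^\top G^{-1/2}$. The failure probability is at most $K\exp(-c\eta^2K^{1/10})\to0$.

Finally, $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$. Indeed, the logarithm of the right side minus that of the left vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, which has the sign of $x$. Applying this to the independent centered variables $\epsilon_i'W_i^\top u$ gives

$$
\mathbb E\exp\big(z'^\top u-u^\top Vu/6\big)\le\exp\big(u^\top Gu/3\big).
$$

Restricting to $E_0$ proves (5). ∎

## D The Oracle Property for LASSOplus

**Two bounds on a weight.** Put $c_k=\lambda|\beta_k|/\sigma$. Given the data and $(\beta,\sigma,h)$, the weight $w_k$ has density proportional to $we^{-c_kw}e^{-w^\gamma}$. Therefore

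$$
\mathbb E^*(c_kw_k\mid\beta,\sigma,h)\le2,\qquad\Pi^*(w_k\le y\mid\beta,\sigma,h)\le e^2(1+c_k)^2y^2. \tag{6}
$$

The first bound holds because multiplying a Gamma density by a decreasing function lowers its mean. For the second, the unnormalized density has integral at most $y^2/2$ over $(0,y)$. Its integral over $(0,1/(1+c_k))$ is at least $e^{-2}/(2(1+c_k)^2)$.

We also record that, by (2) and Lemma 3,

$$
\max_k|U_k-n\beta_k|\le\sqrt n\,\big(\|z\|_\infty+C\|u\|+C\|\xi\|\big)=O_p(\sqrt N\ell^C). \tag{7}
$$

**Null effects are removed.** We have $\sigma_{sp}^2\ge R/\chi_d^2$, and $\chi^2_d$ is independent of the weights. Condition on the data and $(\beta,\sigma,h,\chi_d^2)$. By (6), each $k\notin S$ passes the threshold with probability at most

$$
\max_{j\notin S}\ e^2(1+c_j)^2\,\frac{U_j^2\chi_d^2}{\lambda^2R}.
$$

Under $\Pi^*$, $\lambda^2\asymp K\sqrt N=o(N)$. Lemma 3 and (7) then give $\max_{j\notin S}c_j=O_p(\ell^C)$ and $\max_{j\notin S}U_j^2/R=O_p(\ell^C)$. The displayed bound is thus

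$$
O_p\Big(\frac{\ell^Cd}{K\sqrt N}\Big)=O_p\Big(\frac{\ell^CN^{1/2-2\alpha}}{K}+\frac{\ell^C}{\sqrt N}\Big).
$$

This is $o_p(1)$ if $K\to\infty$ and $\alpha\ge1/4$, or if $K$ is fixed and $\alpha>1/4$. The bound does not depend on $k$. Truncating it at one and integrating gives $\max_{k\notin S}\Pi^*(\beta_k^{plus}\ne0)=o_p(1)$, and Lemma 2 transfers this to $\Pi$. Once that maximum is below $1/2$, all the null medians are zero.

**True effects are kept.** Let $k\in S$. By (1), Lemma 3, and (7), both $\beta_k$ and $U_k/n$ converge in probability to $\beta_k^o\ne0$. By (6), $\lambda w_k=\sigma c_kw_k/|\beta_k|=O_p(1)$.

Given the other parameters, $\beta_j^2/\tau_j^2$ has mean $\sigma^2c_jw_j$, so (6) also gives $\sum_j\beta_j^2/\tau_j^2=O_p(K)$. Since $\|Y-X\beta\|^2=O_p(N)$ and $d\ge1$, we obtain $\sigma_{sp}^2=O_p(N)$. The threshold is thus $O_p(\sqrt N)$, while $|U_k|$ is of order $N$. So $\beta_k^{plus}=\beta_k$ with probability tending to one, and the median converges to $\beta_k^o$. This proves Part 1.

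**The limit law.** Equation (1) now gives

$$
\sqrt n\,(\beta_S^{plus}-\widehat\beta_S^{or})=\xi-Bu+o_p(1). \tag{8}
$$

If $K\to\infty$, then $Bu=o_p(1)$, by Lemma 3 applied to the $s$ rows of $B$. If $K$ is fixed, then $u=O_p(1)$. This gives the root-$N$ rate, and it gives $Bu=o_p(1)$ when $\Sigma_{SS^c}\to0$.

Suppose that $Bu=o_p(1)$. Given the data, $\xi_k$ is centered normal with variance in $[\kappa,1/\kappa]$. Fix $y>0$. With probability tending to one, the posterior of $\sqrt n(\beta_k^{plus}-\widehat\beta_k^{or})$ puts mass less than $1/2$ on each of $(-\infty,-y]$ and $[y,\infty)$. Its median is therefore $o_p(1)$.

Finally, $\sqrt N(\widehat\beta_S^{or}-\beta_S^o)\xrightarrow{d}\mathcal N(0,\Sigma_S^*)$ by Lyapunov's central limit theorem and the fourth-moment assumptions. This proves Part 2. ∎

## E The Counterexample for Fixed $K$

Here $s=2$ and $u$ is a scalar. Under $\nu$, its density is

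$$
p(u)=\frac1{2\sqrt n}\,\mathbb E_\pi\big[\omega(h)\,\lambda w\,e^{-\lambda w|u|/\sqrt n}\big],
$$

where $\mathbb E_\pi$ averages over the prior of $(\lambda,t,w)$. On the support of $\omega$, we have $\lambda\asymp D$ and $\omega(h)\asymp(Dg(t))^{-2}$. Also, $\lambda$ is independent of $(t,w)$, whose prior does not depend on $N$. Thus

$$
0\le1-\frac{p(u)}{p(0)}\le C\,\frac{\mathbb E_\pi\big[g(t)^{-2}w\,(1-e^{-CDw|u|/\sqrt n})\big]}{\mathbb E_\pi[g(t)^{-2}w]}.
$$

The conditional mean $\mathbb E_\pi[g(t)^{-2}w\mid t]=\Gamma(1+2t)/(2\Gamma(1+t)^3)$ is bounded in $t$, by Stirling's formula. Since $D/\sqrt n\to0$, dominated convergence gives $p(u)/p(0)\to1$ for every $u$.

Under $\Pi^*$, the density of $u$ is proportional to $L(u)p(u)/p(0)$. Dominated convergence, applied uniformly over bounded $z$, shows that this law is within $o_p(1)$ of $\mathcal N(z/G,1/G)$ in total variation.

Least squares on all three covariates satisfies $\sqrt n(\widehat\beta^{LS}_S-\widehat\beta_S^{or})=-Bz/G$. Subtracting this from (8) gives

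$$
\sqrt n\,(\beta_S^{plus}-\widehat\beta_S^{LS})=\xi-B(u-z/G)+o_p(1).
$$

Given the data, the right side is asymptotically centered normal. The median argument of Appendix D then gives $\widehat\beta_1^{plus}=\widehat\beta_1^{LS}+o_p(N^{-1/2})$. The estimator $\widehat\beta_1^{LS}$ is asymptotically normal with variance $\sigma_o^2(\Sigma^{-1})_{11}=\sigma_o^2/(1-r^2)$, which proves Proposition 2. ∎
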